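# A short proof of strong convergence for an inertial split inclusion algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Kumar and Tamrakar on the strong convergence of an inertial, self-adaptive algorithm for a split inclusion and fixed point problem in $p$-uniformly convex and uniformly smooth Banach spaces. A single inequality shows both that the algorithm discards no solution and that its limit is a solution. We state explicitly the conditions that the original proof uses tacitly. They concern the initial set, the first stepsizes, the inertial parameters, the use of the resolvent and the order of arguments in the Bregman distance. Examples on the real line show that none of them can be omitted.

**Keywords and Phrases:** Split inclusion problem, shrinking projection method, Bregman distance, three-point identity, strong convergence.

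**2020 AMS Mathematics Subject Classification:** 47H10, 47J25, 65J15.

## 1 Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $B_i:E_i\to 2^{E_i^*}$, $i=1,2$, be maximal monotone. The split inclusion problem (SIP) asks for a point of

$$\Omega=\{x\in E_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}. \tag{1.1}$$

In Hilbert spaces it was studied by Moudafi [13] and Byrne *et al.* [5]. When $B_1$ and $B_2$ are normal cones, it is the split feasibility problem of Censor and Elfving [6].

Kumar and Tamrakar [10] look for a point of $\Omega$ that is also fixed by a Bregman relatively nonexpansive mapping $T$. Their algorithm combines the inertial term of Polyak [15], a stepsize of the type of López *et al.* [11], which does not involve $\|A\|$, and the shrinking projection method of Takahashi *et al.* [16]. From an extrapolated point $v_n$ it computes a forward–backward point $z_n$, then a mean $y_n$ of $z_n$ and $Tz_n$, and finally

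$$C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(v_n,u)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_0. \tag{1.2}$$

Their main result [10, Theorem 3.1] asserts that $x_n\to\Pi_{\Omega\cap F(T)}x_0$ when the spaces are $p$-uniformly convex and uniformly smooth. A related scheme is studied by Ngwepe *et al.* [14].

The convergence of projections onto nested sets is well understood. Kimura and Takahashi [9] obtain it from Mosco convergence, while [10], Zhou *et al.* [19] and, recently, Uba [17] use a Cauchy argument. The work lies in showing that the limit is a solution, because the cut (1.2) does not mention $z_n$. Zhou *et al.* build an inequality for $z_n$ into their cut. In [10, (3.12)] such an inequality is attributed to the definition (1.2), which does not contain it. Both proofs then estimate the residuals one after another. General frameworks such as [2, 17] leave one to verify that the composite step satisfies their hypotheses.

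The aim of this paper is to replace these arguments by one inequality,

$$\Delta_p(v_n,u)-\Delta_p(y_n,u)\ \ge\ \frac{\sigma_n}{q}\,d_n^{\,p}+\alpha_n\Delta_p(z_n,y_n)+(1-\alpha_n)\Delta_p(Tz_n,y_n).$$

Here $u$ is any solution, $\sigma_n$ depends only on the stepsize parameter, and $d_n$ controls the residual of $B_2$. The left side involves only the two points in the cut, and the right side measures both $z_n$ and $Tz_n$ against $y_n$. So all the residuals vanish together once $v_n$ and $y_n$ have the same limit.

As a result, the proof needs no intermediate forward point, no auxiliary functional $V_p$ and no nonexpansiveness or demiclosedness property of either resolvent. It also avoids uniform continuity of duality mappings, Mosco convergence and convexity of the solution set.

The ingredients are classical. The three-point identity is due to Chen and Teboulle [7], and its combination with Young's inequality is familiar from mirror descent [4]. Its averaged form is the variance decomposition for Bregman distances; see [3]. Step 2 below is the usual Cauchy argument, and testing the cuts at the limit point is an idea from [9]. Our contribution is the reduction of the theorem to the inequality above.

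The statement in [10] needs a qualification, since it is false if read literally. Its proof uses the conditions (H1) and (H2) of Section 3 without listing them, and it applies the definition of $T$ with the arguments ordered as in Definition 2.2 below. We prove the theorem under these conditions and add no others. Section 5 gives a counterexample to the omission of each.

## 2 Preliminaries

Throughout, $1<q\le2\le p<\infty$ and $\frac1p+\frac1q=1$. The real Banach spaces $E_1$ and $E_2$ are $p$-uniformly convex and uniformly smooth. Such a space $E$ is reflexive. Its duality mapping $J_E^p$, determined by

$$\langle J_E^px,x\rangle=\|x\|^p,\qquad \|J_E^px\|=\|x\|^{p-1},$$

is the derivative of $\frac1p\|\cdot\|^p$ and is a norm-to-norm homeomorphism of $E$ onto $E^*$ with inverse $J_{E^*}^q$; see [8]. We write $J=J_{E_1}^p$ and $J_2=J_{E_2}^p$.

The stepsize condition of [10] is stated in terms of Xu's constant [18] for the $q$-uniformly smooth space $E_1^*$. By definition, this is a number $C_q>0$ such that

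$$\|Jx-\eta\|^q\le\|x\|^p-q\langle\eta,x\rangle+C_q\|\eta\|^q,\qquad x\in E_1,\ \eta\in E_1^*. \tag{2.1}$$

The Bregman distance $\Delta=\Delta_p$ on $E_1$ is the continuous function

$$\Delta(x,y)=\frac1q\|x\|^p-\langle Jx,y\rangle+\frac1p\|y\|^p. \tag{2.2}$$

It vanishes when $x=y$. Expanding both sides verifies the three-point identity

$$\Delta(x,u)=\Delta(x,y)+\Delta(y,u)+\langle Jx-Jy,\,y-u\rangle. \tag{2.3}$$

**Lemma 2.1.** *For all $x,y\in E_1$ and $\eta\in E_1^*$,*

$$\langle\eta,x-y\rangle\le\Delta(x,y)+\frac{C_q}{q}\|\eta\|^q, \tag{2.4}$$

$$\|x-y\|^p\le p\,C_q^{\,p-1}\,\Delta(x,y). \tag{2.5}$$

*Proof.* Inserting (2.1) into Young's inequality $\langle Jx-\eta,y\rangle\le\frac1q\|Jx-\eta\|^q+\frac1p\|y\|^p$ gives (2.4). The choice $\eta=C_q^{1-p}J(x-y)$ gives (2.5). $\square$

We write $\Pi_Cx$ for the minimizer of $\Delta(x,\cdot)$ on a set $C$, when it exists and is unique. Suppose that $C$ is nonempty, closed and convex. The continuous, convex and coercive function $\Delta(x,\cdot)$ attains its minimum on $C$ at some point $y$. Its derivative there is $Jy-Jx$, so the last term of (2.3) is nonnegative for $u\in C$. By (2.5) the minimizer is therefore unique, and

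$$\Delta(x,\Pi_Cx)+\Delta(\Pi_Cx,u)\le\Delta(x,u),\qquad u\in C. \tag{2.6}$$

For $T:E_1\to E_1$, let $F(T)$ be the set of fixed points. Let $\hat F(T)$ be the set of weak limits of sequences $\{a_n\}$ with $\|a_n-Ta_n\|\to0$.

**Definition 2.2.** *The mapping $T$ is Bregman relatively nonexpansive if $\hat F(T)=F(T)\neq\emptyset$ and*

$$\Delta(Tx,u)\le\Delta(x,u),\qquad x\in E_1,\ u\in F(T). \tag{2.7}$$

This order of arguments corresponds to that of Matsushita and Takahashi [12], and it is the one used in [10, (3.2)]. The opposite order is printed in [10, Definition 2.3]; see Example 2.

For $\lambda_1,\lambda_2>0$, the resolvent $N=(J+\lambda_1B_1)^{-1}J$ and the metric resolvent $M=(I+\lambda_2J_2^{-1}B_2)^{-1}$ are single-valued and everywhere defined. We use only the inclusions that define them:

$$Jx-JNx\in\lambda_1B_1(Nx),\qquad J_2(y-My)\in\lambda_2^{\,p-1}B_2(My). \tag{2.8}$$

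The graph of a maximal monotone operator is norm closed, because a limit of its points is monotonically related to the whole graph.

## 3 Main results

Our standing assumptions are those of [10]. The spaces and operators are as above, $T:E_1\to E_1$ is Bregman relatively nonexpansive, and $S:=\Omega\cap F(T)\ne\emptyset$. The set $C_1\subseteq E_1$ is nonempty, closed and convex. The parameters $\theta_n\in\mathbb R$, $\alpha_n\in(0,1)$ and $\rho_n>0$ satisfy

$$0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1,\qquad \liminf_{n\to\infty}\sigma_n>0,\quad\text{where }\ \sigma_n:=\rho_n\big(pq-C_q\rho_n^{q-1}\big).$$

In particular, $\{\rho_n\}$ is bounded.

**Algorithm 3.1** ([10])**.** *Given $x_0,x_1\in E_1$, compute for $n\ge1$*

$$\begin{cases}
v_n=J^{-1}\big[Jx_n+\theta_n(Jx_n-Jx_{n-1})\big],\\
z_n=NJ^{-1}(Jv_n-\eta_n),\\
y_n=J^{-1}\big[\alpha_nJz_n+(1-\alpha_n)JTz_n\big],\\
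C_{n+1}=\{u\in C_n:\Delta(y_n,u)\le\Delta(v_n,u)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases} \tag{3.1}$$

*where*

$$r_n=(I-M)Av_n,\qquad f_n=\frac1p\|r_n\|^p,\qquad g_n=A^*J_2r_n,\qquad \eta_n=\rho_n\frac{f_n^{\,p-1}}{\|g_n\|^p}\,g_n.$$

*If $r_n=0$, put $\eta_n=0$.*

When $r_n=0$, the rule in [10] is to take $z_n=v_n$ instead of $z_n=Nv_n$. We allow either choice, and we call $n$ *regular* if the second line of (3.1) holds. The two tacit conditions are the following.

**(H1)** $S\subseteq C_1$, and $\sigma_n\ge0$ for every $n$.

**(H2)** $\{\theta_n\}$ is bounded on some infinite set $\Lambda$ of regular indices.

The proof in [10] uses (H1) in its Step 1 and its inequality (3.6). It uses more than (H2): its (3.11) treats the whole sequence $\{\theta_n\}$ as bounded, and its (3.21) treats every index as regular.

**Theorem 3.2.** *Under the standing assumptions, (H1) and (H2), Algorithm 3.1 is well defined and $\{x_n\}$ converges strongly to $\Pi_{\Omega\cap F(T)}x_0$.*

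*Proof.* Put $d_n=f_n/\|g_n\|$ if $r_n\neq0$, and $d_n=0$ otherwise. There are three steps.

**Step 1:** Whenever $v_n$ is defined, so are $d_n$, $z_n$ and $y_n$, and every $u\in S$ satisfies

$$\Delta(v_n,u)-\Delta(y_n,u)\ \ge\ \frac{\sigma_n}{q}\,d_n^{\,p}+\alpha_n\Delta(z_n,y_n)+(1-\alpha_n)\Delta(Tz_n,y_n). \tag{3.2}$$

We drop the index $n$. Since $0\in B_2(Au)$, monotonicity and (2.8) give $\langle J_2r,\,Av-r-Au\rangle\ge0$, that is, $\langle g,v-u\rangle\ge\|r\|^p=pf$. Hence $g\neq0$ when $r\ne0$, and no division by zero occurs. Using also $\|g\|\le\|A\|\|r\|^{p-1}$, we obtain

$$\langle\eta,v-u\rangle\ge p\rho\,d^{\,p},\qquad \|\eta\|=\rho\,d^{\,p-1},\qquad \|r\|\le p\|A\|\,d. \tag{3.3}$$

Since $0\in B_1u$, monotonicity and (2.8) give $\langle Jv-\eta-Jz,\,z-u\rangle\ge0$. This also holds at a nonregular index, where $Jv-\eta-Jz=0$. Applying (2.3), and then (2.4) and (3.3), we find

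$$\begin{aligned}
\Delta(v,u)-\Delta(z,u)&\ge\Delta(v,z)-\langle\eta,v-z\rangle+\langle\eta,v-u\rangle\\
&\ge-\frac{C_q}{q}\rho^qd^{\,p}+p\rho\,d^{\,p}=\frac{\sigma}{q}\,d^{\,p}.
\end{aligned} \tag{3.4}$$

Next, average (2.3) for $x=z$ and $x=Tz$ with weights $\alpha$ and $1-\alpha$. The pairings cancel because $Jy=\alpha Jz+(1-\alpha)JTz$. By (2.7), the averaged left side is at most $\Delta(z,u)$. Thus

$$\Delta(z,u)-\Delta(y,u)\ge\alpha\Delta(z,y)+(1-\alpha)\Delta(Tz,y). \tag{3.5}$$

The sum of (3.4) and (3.5) is (3.2).

**Step 2:** The sequence $\{x_n\}$ is well defined and converges to a point $x^*\in\bigcap_nC_n$.

The left side of (3.2) is a continuous affine function of $u\in E_1$, and by (H1) it is nonnegative on $S$. By induction, every $C_n$ is closed, convex and contains $S$, so every $x_n$ is defined. For $m\ge n\ge2$ and $u\in S$, both $x_m$ and $u$ lie in $C_n$. Hence (2.6) gives

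$$0\le\Delta(x_n,x_m)\le\Delta(x_0,x_m)-\Delta(x_0,x_n),\qquad \Delta(x_0,x_n)\le\Delta(x_0,u). \tag{3.6}$$

So $\{\Delta(x_0,x_n)\}_{n\ge2}$ is nondecreasing and bounded, and $\{x_n\}$ is Cauchy by (2.5). Its limit $x^*$ lies in each of the nested closed sets $C_n$.

**Step 3:** The limit $x^*$ equals $\Pi_Sx_0$.

Let $n\to\infty$ in $\Lambda$. Since $\theta_n$ stays bounded and $J$ is a homeomorphism, $v_n\to x^*$. Since $x^*\in C_{n+1}$, we have $\Delta(y_n,x^*)\le\Delta(v_n,x^*)\to0$, so $y_n\to x^*$ by (2.5).

For fixed $u\in S$, the left side of (3.2) therefore tends to $0$. The three coefficients on the right have positive lower limits, so (2.5) yields

$$d_n\to0,\qquad z_n\to x^*,\qquad Tz_n\to x^*. \tag{3.7}$$

Hence $x^*\in\hat F(T)=F(T)$. Moreover, $\eta_n\to0$ and $r_n\to0$ by (3.3). The graphs of $B_1$ and $B_2$ are closed, so we may pass to the limit in

$$Jv_n-\eta_n-Jz_n\in\lambda_1B_1z_n,\qquad J_2r_n\in\lambda_2^{\,p-1}B_2(Av_n-r_n).$$

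This gives $0\in B_1x^*$ and $0\in B_2(Ax^*)$. Thus $x^*\in S$.

Finally, (2.6) gives $\Delta(x_0,x_n)+\Delta(x_n,u)\le\Delta(x_0,u)$ for $u\in S$ and $n\ge 2$. In the limit, $\Delta(x_0,x^*)+\Delta(x^*,u)\le\Delta(x_0,u)$. By (2.5), $x^*$ is the unique minimizer of $\Delta(x_0,\cdot)$ on $S$. $\square$

The same proof has two further consequences. The first describes exactly what survives without (H1). The point $\Pi_Sx_0$ exists in any case, by Theorem 3.2 applied with admissible parameters.

**Corollary 3.3.** *Under the standing assumptions and (H2), suppose that no $C_n$ is empty. Then $x_n\to\Pi_Sx_0$ if and only if $\Pi_Sx_0\in C_n$ for all $n$.*

*Proof.* A limit of $\{x_n\}$ lies in every $C_n$. Conversely, suppose that $u=\Pi_Sx_0$ lies in every $C_n$. Condition (H1) served only to ensure $u\in C_n$, so Steps 2 and 3 apply with this $u$. They give $x_n\to x^*\in S$ and $\Delta(x_0,x^*)\le\Delta(x_0,u)$, whence $x^*=u$. $\square$

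The second covers the choice $\alpha_n=\frac1{2n}$ made in the numerical example of [10].

**Corollary 3.4.** *Theorem 3.2 remains true if the assumption $\liminf\alpha_n>0$ is dropped and the others are kept.*

*Proof.* Only the claim $z_n\to x^*$ in (3.7) used this assumption. Let $\delta_n$ be the left side of (3.2). By (3.3), (3.5) and the first line of (3.4),
$$\delta_n\ge\Delta(v_n,z_n)-\langle\eta_n,v_n-z_n\rangle .$$
Applying (2.4) to $2\eta_n$ gives $\Delta(v_n,z_n)\le2\delta_n+\frac{C_q}{q}\|2\eta_n\|^q$. This tends to $0$ along $\Lambda$, so $z_n\to x^*$ there. $\square$

## 4 A countable family of mappings

The argument also gives the version for families considered in [10, Section 4]. Following [1, 10], we say that $(\{T_n\},T)$ satisfies the AKTT-condition if $T_n\to T$ pointwise on $E_1$, $F(T)=\bigcap_nF(T_n)$, and

$$\sum_{k=1}^\infty\ \sup_{z\in B}\|JT_{k+1}z-JT_kz\|<\infty\quad\text{for every bounded } B\subseteq E_1.$$

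**Theorem 4.1.** *In addition to the hypotheses of Theorem 3.2, let $T_n:E_1\to E_1$ be Bregman relatively nonexpansive mappings such that $(\{T_n\},T)$ satisfies the AKTT-condition. If $Tz_n$ is replaced by $T_nz_n$ in (3.1), then $x_n\to\Pi_Sx_0$.*

*Proof.* The proof of Theorem 3.2 applies with $T_n$ in place of $T$ up to (3.7). It gives $z_n\to x^*$ and $T_nz_n\to x^*$ along $\Lambda$. The set $B=\{z_n:n\in\Lambda\}$ is bounded, so along $\Lambda$,

$$\|JTz_n-JT_nz_n\|\le\sum_{k\ge n}\ \sup_{z\in B}\|JT_{k+1}z-JT_kz\|\to0.$$

Hence $Tz_n\to x^*$, and the rest of Step 3 is unchanged. $\square$

## 5 Examples

The following examples show that the tacit conditions cannot be removed from Theorem 3.2.

**Example 1.** Let $E_1=E_2=\mathbb R$, $p=q=2$, $C_q=1$ and $A=T=I$. Let $B_1=0$, and let $B_2$ be the normal cone operator of $\{0\}$. Then $N=I$, $M=0$, $S=\{0\}$ and

$$y_n=z_n=\left(1-\frac{\rho_n}{2}\right)v_n.$$

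Start from $C_1=\mathbb R$, $x_0=x_1=2$, $\alpha_n=\frac12$, $\rho_n=2$ and $\theta_n=0$. Each change below keeps the standing assumptions, violates only the condition named, and prevents convergence to $0$.

1. *The inclusion $S\subseteq C_1$.* Take $C_1=[1,\infty)$. Then $x_n\ge1$ for all $n$.

2. *Nonnegativity of every $\sigma_n$.* Take $\rho_1=6$. Then $y_1=-4$ and $C_2=(-\infty,-1]$.

3. *Boundedness of $\theta_n$.* Put $a_n=1+\frac1{n+1}$, so that $x_0=a_0$. Take $x_1=a_1$ and $\theta_n=(2a_{n+1}-a_n)/(a_n-a_{n-1})$. By induction, $v_n=2a_{n+1}$, $y_n=0$, $C_{n+1}=(-\infty,a_{n+1}]$ and $x_{n+1}=a_{n+1}$. Thus $x_n\to1$.

4. *Existence of infinitely many regular indices.* Interchange $B_1$ and $B_2$. Then $S=\{0\}$ and $r_n=0$ for all $n$. The rule $z_n=v_n$ gives $C_n=\mathbb R$ and $x_n=2$ for all $n$.

**Example 2.** The arguments in (2.7) cannot be reversed. Let $E_1=E_2=C_1=\mathbb R$, $p=4$, $A=I$ and $B_1=B_2=0$. Then $z_n=v_n$ and

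$$\Delta(x,y)=\tfrac34x^4-x^3y+\tfrac14y^4.$$

Define $T0=\frac32$ and $Tx=1$ for $x\ne0$, so that $S=\hat F(T)=F(T)=\{1\}$. The reversed inequality $\Delta(1,Tx)\le\Delta(1,x)$ holds for all $x$, because $\Delta(1,\frac32)=\frac{33}{64}<\frac34=\Delta(1,0)$.

Take $x_0=x_1=0$, $\theta_n=0$, $\alpha_n=\frac14$ and any admissible constant $\rho_n$. Then $y_1^3=\frac{81}{32}$, so $y_1>\frac43$ and $\Delta(y_1,1)>\frac14=\Delta(v_1,1)$. Thus $C_2$ excludes the only solution.

## References

[1] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space", Nonlinear Anal., vol. 67, no. 8, pp. 2350–2360, 2007.

[2] K. Aoyama, F. Kohsaka and W. Takahashi, "Strongly relatively nonexpansive sequences in Banach spaces and applications", J. Fixed Point Theory Appl., vol. 5, 2009.

[3] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh, "Clustering with Bregman divergences", J. Mach. Learn. Res., vol. 6, pp. 1705–1749, 2005.

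[4] A. Beck and M. Teboulle, "Mirror descent and nonlinear projected subgradient methods for convex optimization", Oper. Res. Lett., vol. 31, no. 3, pp. 167–175, 2003.

[5] C. Byrne, Y. Censor, A. Gibali and S. Reich, "The split common null point problem", J. Nonlinear Convex Anal., vol. 13, no. 4, pp. 759–775, 2012.

[6] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space", Numer. Algorithms, vol. 8, pp. 221–239, 1994.

[7] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions", SIAM J. Optim., vol. 3, no. 3, pp. 538–543, 1993.

[8] I. Cioranescu, *Geometry of Banach spaces, duality mappings and nonlinear problems*, Dordrecht: Kluwer, 1990.

[9] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space", J. Math. Anal. Appl., vol. 357, no. 2, pp. 356–363, 2009.

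[10] A. Kumar and E. Tamrakar, "Inertial algorithm for solving split inclusion problem in Banach spaces", CUBO, vol. 25, no. 1, pp. 67–88, 2023.

[11] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms", Inverse Probl., vol. 28, no. 8, Art. ID 085004, 2012.

[12] S. Matsushita and W. Takahashi, "A strong convergence theorem for relatively nonexpansive mappings in a Banach space", J. Approx. Theory, vol. 134, no. 2, pp. 257–266, 2005.

[13] A. Moudafi, "Split monotone variational inclusions", J. Optim. Theory Appl., vol. 150, no. 2, pp. 275–283, 2011.

[14] M. D. Ngwepe, L. O. Jolaoso, M. Aphane and U. O. Adiele, "An inertial shrinking projection self-adaptive algorithm for solving split variational inclusion problems and fixed point problems in Banach spaces", Demonstr. Math., 2024, doi:10.1515/dema-2023-0127.

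[15] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods", U.S.S.R. Comput. Math. Math. Phys., vol. 4, no. 5, pp. 1–17, 1964.

[16] W. Takahashi, Y. Takeuchi and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces", J. Math. Anal. Appl., vol. 341, pp. 276–286, 2008.

[17] M. O. Uba, "Perturbation-resilient inertial Krasnosel'skiĭ-type hybrid retractions for generalized nonexpansive mappings", arXiv:2606.00528, 2026.

[18] H. K. Xu, "Inequalities in Banach spaces with applications", Nonlinear Anal., vol. 16, no. 12, pp. 1127–1138, 1991.

[19] Z. Zhou, B. Tan and S. Li, "An inertial shrinking projection algorithm for split common fixed point problems", arXiv:2004.04321, 2020.
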